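\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rep}{\mathrm{Rep}}
\newcommand{\E}{\mathbb{E}}

\title{Robust Subset Selection Separates Coverage,\\ Submodular and Weakly Submodular Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust subset selection asks for $k$ out of $n$ items that maximize the worst of $m$ monotone objective functions. The known constant-factor guarantees need correlated objectives, extra items, a budget much larger than $m$, or $n^{\Omega(m)}$ time. This paper studies what can be achieved without any of these, in time $g(m)\cdot\poly(n)$. For a single objective, coverage functions and submodular functions have the same optimal ratio $1-1/e$, and the ratio degrades continuously with the submodularity ratio $\gamma$. We prove that both facts fail in the robust problem, assuming $\mathrm{FPT}\ne\mathrm{W[1]}$. For coverage objectives, which include robust influence maximization, the optimal ratio is still $1-1/e$. For submodular objectives, it is at least $1/2$ but strictly smaller than $1-1/e$. For every fixed $\gamma<1$, no constant ratio is possible. Under the Exponential Time Hypothesis, both negative results extend to time $n^{m/\mathrm{polylog}\,m}$, so the enumeration in the algorithm of Chekuri, Vondr\'ak and Zenklusen is essentially unavoidable.
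\end{abstract}

\section{Introduction}

In subset selection, one picks at most $k$ of $n$ items so as to maximize a monotone set function. The approximability of this problem is remarkably insensitive to the class of functions. The greedy algorithm achieves $1-1/e$ for all submodular functions~\cite{nwf}, and it is NP-hard to do better even for coverage functions~\cite{feige}. If the function only has submodularity ratio $\gamma$, the same algorithm achieves $1-e^{-\gamma}$~\cite{dk}, so a small violation of submodularity has a small cost.

When the objective is uncertain, a subset has to do well on several candidate functions at once. For instance, a seed set in a social network may be evaluated under several estimates of the edge probabilities~\cite{hk}. Krause et al.~\cite{krause} formulated this as the robust subset selection problem
\begin{equation}\label{eq:problem}
\max\nolimits_{X\subseteq V}\ \min\nolimits_{1\le i\le m}f_i(X)\quad\text{s.t.}\quad |X|\le k .
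\end{equation}
They showed that it has no polynomial-time approximation unless $\mathrm{P}=\mathrm{NP}$, and gave an algorithm that exceeds the budget. For submodular objectives, Chekuri et al.~\cite{cvz} obtained $1-1/e-\epsilon$ within the budget, and also under a matroid constraint. Their algorithm enumerates the valuable items of an optimal solution, which takes $n^{\Omega(m)}$ time; the recent covering algorithms of Bajpai et al.~\cite{bck} enumerate as well. Udwani~\cite{udwani} and Spaeh and Miyauchi~\cite{sm} removed the enumeration when $k$ is much larger than $m$, and Udwani raised the question of whether it can be avoided for general matroids without losing the guarantee. Inamdar et al.~\cite{inamdar} gave parameterized approximation schemes for coverage objectives on sparse set systems.

Hou and Clark~\cite{hou} assumed instead that the objectives are correlated. Bian et al.~\cite{bian} extended this approach to non-submodular objectives. They proved guarantees of the form $1-e^{-\beta\gamma}$ for the greedy algorithm and for the evolutionary algorithm EPORSS, where $\beta$ is a correlation ratio. This bound is already zero for two linear objectives with disjoint supports. They also observed experimentally, with $m\le6$ and $k\le10$, that EPORSS finds better subsets by spending more time.

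Their work leads to a basic question. \emph{If the objectives are few, but not few compared with the budget, can extra time replace the correlation assumption?} Exhaustive search is ruled out by the size of the ground set. We therefore allow time $g(m)\cdot\poly(n)$ for an arbitrary function $g$. The hardness proof of~\cite{krause} says nothing here, because its hitting set instances can be solved in time $2^m\poly(n)$. We show that the answer is different for each of the three standard classes of objectives.

First, for submodular objectives, a simple branching version of the greedy algorithm achieves $1/2-\epsilon$ (Theorem~\ref{thm:greedy}). For coverage objectives, restarting it with weights learned from failed attempts achieves the optimal ratio $1-1/e-\epsilon$ (Theorem~\ref{thm:restart}). This applies to robust influence maximization with arbitrary edge probabilities and no extra seeds.

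Next, we prove our main result (Theorem~\ref{thm:hard}). Unless $\mathrm{FPT}=\mathrm{W[1]}$, the ratio $0.6318<1-1/e$ cannot be achieved for submodular objectives, and \emph{no constant ratio} can be achieved for objectives with submodularity ratio $\gamma$, however close $\gamma<1$ is to $1$. The first statement answers Udwani's question negatively, already for uniform matroids. The second shows that the best ratio jumps from at least $1/2$ to $0$ as soon as submodularity is relaxed. Hence some further assumption, such as that of~\cite{bian}, is indispensable for $\gamma<1$, although none is needed for $\gamma=1$. Under the Exponential Time Hypothesis (ETH), both statements hold for time $n^{m/\mathrm{polylog}\,m}$ (Theorem~\ref{thm:eth}).

The closest known phenomenon concerns one weakly submodular function under a matroid constraint, where the standard greedy algorithm has no constant ratio for any $\gamma<1$~\cite{wf,zhang}. That failure is specific to the algorithm, since a randomized variant does have a constant ratio~\cite{cfk}. In the robust problem, the failure applies to all algorithms.

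\section{Preliminaries}

Let $V$ be a set of $n$ items, and let $[N]=\{1,\ldots,N\}$. All objective functions are monotone and satisfy $f(\emptyset)=0$. We write $f(S\mid L)=f(L\cup S)-f(L)$, and abbreviate $\{v\}$ to $v$ and $L\cup\{v\}$ to $L+v$.

\begin{definition}[Weak Submodularity~\cite{dk}]\label{def:weak}
For $\gamma\in(0,1]$, a monotone function $f$ is $\gamma$-weakly submodular if for all disjoint $L,S\subseteq V$,
\[
\sum\nolimits_{v\in S}f(v\mid L)\ \ge\ \gamma\cdot f(S\mid L).
\]
\end{definition}

The case $\gamma=1$ is submodularity. The inequality is required for sets of all sizes, so it bounds from below each of the local ratios $\gamma_{X,b}$ used in~\cite{bian}. Our negative results therefore apply to those ratios too.

\begin{definition}[Coverage Function]
A coverage function is given by a finite universe $\Omega$ with positive rational weights $\mu$, and a set $C_v\subseteq\Omega$ for each $v\in V$. Its value is $f(X)=\mu(\bigcup_{v\in X}C_v)$.
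\end{definition}

Coverage functions are submodular. We assume that they are listed explicitly, in which case $\poly(n)$ stands for a polynomial in the input length. Other objectives are accessed by evaluation.

\begin{definition}[Robust Subset Selection]
Given objectives $f_1,\ldots,f_m$ on $V$ and a budget $k\le n$, maximize $F(X)=\min_i f_i(X)$ subject to $|X|\le k$. We denote the optimal value by $\opt$, and fix an optimal subset $O=\{o_1,\ldots,o_k\}$.
\end{definition}

\begin{definition}[Fixed-Parameter Ratio]
The fixed-parameter ratio of a class of objectives is the supremum of all $\alpha$ for which some deterministic algorithm, on every instance from the class, finds a feasible $X$ with $F(X)\ge\alpha\cdot\opt$ in time $g(m)\cdot\poly(n)$. Here $g$ is computable, and the degree of the polynomial does not depend on $m$ or $k$.
\end{definition}

Our algorithms take a rational accuracy $\epsilon\in(0,1)$. They assume $\opt\ge1$ and guarantee an absolute value of $F$. This loses little for submodular objectives. The number $\tau_0=\min_i\max_j f_i(o_j)$ is the value of a singleton, and $\tau_0\le\opt\le k\tau_0$. If $\opt>0$, then one of the numbers $\tau=(1+\epsilon)^a f_i(v)$, with integer $0\le a\le\log_{1+\epsilon}k$, satisfies $\tau\le\opt\le(1+\epsilon)\tau$. We try every positive such $\tau$, divide the objectives by it, and keep the best output.

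Large budgets are known to be easy~\cite{udwani,sm}. We use the following deterministic version, whose short proof is in the appendix.

\begin{lemma}\label{lem:large}
If the objectives are submodular, $\opt\ge1$ and $k\ge m^2/\epsilon^3$, then a feasible $X$ with $F(X)\ge1-1/e-3\epsilon$ can be found deterministically in polynomial time.
\end{lemma}

\section{The Branching Greedy Algorithm}

With several objectives, the gain of an item is a vector, and there is no single best item. However, there are few essentially different vectors. Given scores $a(v)\in\mathbb{R}_{\ge0}^m$ for $v\in V$, let $\delta=\epsilon/(2k)$ and group the items by $(\lfloor\min\{a_i(v),1\}/\delta\rfloor)_{i\le m}$. Let $\rep(a)$ contain one item from each nonempty group. Then $|\rep(a)|\le(1+2k/\epsilon)^m$, and every item $o$ has a \emph{representative} $s\in\rep(a)$ with
\begin{equation}\label{eq:rep}
a_i(s)\ \ge\ \min\{a_i(o),1\}-\delta\qquad\text{for all } i .
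\end{equation}
Algorithm~\ref{alg:greedy} extends each current subset by each representative. Guessing the rounded gains of optimal items is a known device for knapsack constraints~\cite{bv,en}.

\begin{algorithm}[h]
\caption{Branching Greedy Algorithm}\label{alg:greedy}
\textbf{Input}: submodular objectives with $\opt\ge1$, a budget $k$, and $\epsilon$\\
\textbf{Output}: a subset of size at most $k$\\
\textbf{Process}:
\begin{algorithmic}[1]
\STATE Replace each $f_i$ by $\min\{f_i,1\}$, and let $P_0=\{\emptyset\}$;
\FOR{$j=1$ to $k$}
\STATE $P_j=\{X+s: X\in P_{j-1},\ s\in\rep(a^X)\}$, where $a^X_i(v)=f_i(v\mid X)$
\ENDFOR
\RETURN $\arg\max_{X\in P_k}F(X)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
For submodular objectives, the ratio $1/2-\epsilon$ can be achieved deterministically in time $2^{\poly(m/\epsilon)}\cdot\poly(n)$.
\end{theorem}

\begin{proof}
Truncation preserves submodularity. Follow the branch $X_j=X_{j-1}+s_j$ in which $s_j$ represents $o_j$. For every $i$, Eq.~\eqref{eq:rep} and submodularity give
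\[
f_i(X_k)=\sum_j f_i(s_j\mid X_{j-1})\ \ge\ \sum_j f_i(o_j\mid X_k)-k\delta\ \ge\ 1-f_i(X_k)-\epsilon/2 .
\]
Thus $F(X_k)\ge1/2-\epsilon/4$. The algorithm has at most $(1+2k/\epsilon)^{mk}$ branches. We run it when $k<m^2/\epsilon^3$, and use Lemma~\ref{lem:large} otherwise. Searching over $\tau$ and dividing $\epsilon$ by a constant completes the proof.
\end{proof}

\section{The Restart Algorithm}

Algorithm~\ref{alg:greedy} loses value when an early item covers points that later items would have covered anyway. For coverage objectives, we can learn which points these are. We keep a fractional prediction of the part of the universe covered by each $o_j$, and discount the points predicted for later steps.

Let $c_{i,v}:\Omega_i\to\{0,1\}$ be the indicator of the set of item $v$ in objective $i$. For functions on $\Omega_i$, write $\int x=\sum_{\omega}\mu_i(\omega)x(\omega)$ and $\langle x,x'\rangle=\int xx'$. For $k$-tuples of functions, inner products are summed over the $k$ coordinates, and $\|\cdot\|$ is the resulting norm. The prediction for objective $i$ lies in the convex set
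\[
\mathcal{K}_i=\Big\{(z_1,\ldots,z_k):\ z_j\ge0,\ \ \sum\nolimits_j z_j\le1\text{ pointwise},\ \ \sum\nolimits_j\textstyle\int z_j\le1\Big\}.
\]
In Algorithm~\ref{alg:restart}, every choice in line~5 is explored, and each branch has its own copy of the predictions.

\begin{algorithm}[h]
\caption{Restart Algorithm}\label{alg:restart}
\textbf{Input}: coverage objectives with $\opt\ge1$, a budget $k$, and $\epsilon$\\
\textbf{Output}: a subset of size at most $k$\\
\textbf{Process}:
\begin{algorithmic}[1]
\STATE Let $z^i=0\in\mathcal{K}_i$ for every $i$;
\FOR{$T=\lceil16mk/\epsilon^2\rceil$ rounds}
\FOR{$j=1$ to $k$}
\STATE Let $w^i_j=\prod_{l<j}(1-c_{i,s_l})\prod_{l>j}(1-z^i_l)$ for every $i$;
\STATE Branch over $s_j\in\rep(a)$, where $a_i(v)=\langle c_{i,v},w^i_j\rangle$
\ENDFOR
\STATE Record $X=\{s_1,\ldots,s_k\}$;
\FOR{every $i$ with $f_i(X)<1-1/e-\epsilon$}
\STATE Replace $z^i$ by the point of $\mathcal{K}_i$ nearest to $\big(z^i_j+\frac{\epsilon}{4k}(1-w^i_j)\big)_{j\le k}$;
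\STATE Round the entries of $z^i$ down to multiples of $\epsilon^2/(32k)$
\ENDFOR
\ENDFOR
\RETURN the best subset recorded in any branch
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:restart}
For coverage objectives, the ratio $1-1/e-\epsilon$ can be achieved deterministically in time $2^{\poly(m/\epsilon)}\cdot\poly(n)$.
\end{theorem}

Define the correct prediction $y^i$ by
\[
y^i_j=\frac{1}{f_i(O)}\,c_{i,o_j}\prod\nolimits_{l<j}(1-c_{i,o_l}).
\]
Since $f_i(O)\ge1$, we have $y^i\in\mathcal{K}_i$, $y^i_j\le c_{i,o_j}$, $\sum_j\int y^i_j=1$ and $\|y^i\|^2\le1$. The theorem rests on Lemma~\ref{lem:progress}, which says that a failed attempt moves the prediction toward $y^i$. Its proof, given in the appendix, is a potential argument of the kind used for the perceptron~\cite{novikoff} and for weak regularity~\cite{fk}.

\begin{lemma}\label{lem:progress}
Consider a round in which $s_j$ represents $o_j$ for every $j$. If $z^i$ is updated in this round, then $\|y^i-z^i\|^2$ decreases by more than $\epsilon^2/(16k)$.
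\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:restart}]
Follow the branch that always chooses the representative of $o_j$. Initially $\|y^i-z^i\|^2\le1$, so by Lemma~\ref{lem:progress} each $z^i$ is updated fewer than $16k/\epsilon^2$ times. Hence one of the $T$ rounds has no update, and it records a set with $F(X)\ge1-1/e-\epsilon$.

There are at most $(1+2k/\epsilon)^{mkT}$ branches. Line~9 is a convex quadratic program, which is solvable in polynomial time, and line~10 prevents the bit lengths from growing over the rounds. As in Theorem~\ref{thm:greedy}, we use Lemma~\ref{lem:large} when $k\ge m^2/\epsilon^3$, search over $\tau$, and rescale $\epsilon$.
\end{proof}

In robust influence maximization, $V$ is the node set of a graph, and $f_i(X)$ is the expected number of nodes reachable from $X$ when each edge is kept independently according to the $i$-th probability vector~\cite{kkt}. The bound on $\beta$ in~\cite{bian} is positive only if these vectors are within $\ell_1$ distance $1/(2en)$ of each other. No such condition is needed below.

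\begin{corollary}
For robust influence maximization with any $m$ probability vectors, a randomized algorithm achieves the ratio $1-1/e-\epsilon$ with at most $k$ seeds and probability at least $1-2^{-n}$, in time $2^{\poly(m/\epsilon)}\cdot\poly(n)$.
\end{corollary}

\begin{proof}
Sample $O(n^2\epsilon^{-2}(n+\log m))$ subgraphs for each $i$. The average number of reachable nodes is a coverage function on the pairs (sample, node). By Hoeffding's inequality and a union bound, with the stated probability it is within $\epsilon$ of $f_i(X)$ for all $i$ and $X$. Since $\opt\ge1$, it remains to apply Theorem~\ref{thm:restart} and rescale $\epsilon$.
\end{proof}

\section{Analysis of the Hardness}

We now show that Theorem~\ref{thm:restart} does not extend to submodular objectives, and that Theorem~\ref{thm:greedy} has no analogue for any $\gamma<1$.

\begin{theorem}\label{thm:hard}
Assume $\mathrm{FPT}\ne\mathrm{W[1]}$. For no computable $g$ does an algorithm running in time $g(m+k)\cdot\poly(n)$ achieve
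\begin{enumerate}
\item[(i)] the ratio $\alpha$ for $\gamma$-weakly submodular objectives, where $\gamma,\alpha\in(0,1)$ are any constants; or
\item[(ii)] the ratio $0.6318$ for submodular objectives.
\end{enumerate}
This holds for objectives that are explicitly described and can be evaluated in polynomial time.
\end{theorem}

Note that $1-1/e>0.6321$. Combining Theorems~\ref{thm:greedy}--\ref{thm:hard} with the NP-hardness of beating $1-1/e$ for one coverage function~\cite{feige} gives the following picture.

\begin{corollary}
Assume $\mathrm{FPT}\ne\mathrm{W[1]}$. The fixed-parameter ratio is exactly $1-1/e$ for coverage objectives, lies in $[1/2,\,0.6318]$ for submodular objectives, and is $0$ for $\gamma$-weakly submodular objectives for every $\gamma<1$.
\end{corollary}

The idea is as follows. Feige's reduction uses a function that is large when $K$ items carry the same label, and small when their labels are distinct. With several objectives, we can spend one objective on each \emph{ordering} of the labels. A single function then only has to be small when the labels are increasing.

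\begin{definition}[Order Test]
An $\alpha$-order test consists of a constant $K$ and, for every $N$, a monotone function $h:2^{[K]\times[N]}\to\mathbb{Q}$ with $h(\emptyset)=0$, computable in time $\poly(N)$, such that
\begin{itemize}
\item $h([K]\times\{t\})=1$ for every $t\in[N]$;
\item $h(\{(1,t_1),\ldots,(K,t_K)\})<\alpha$ whenever $t_1<\cdots<t_K$.
\end{itemize}
\end{definition}

The core of the proof is that order tests can be better than tests which ignore the order.

\begin{lemma}\label{lem:weak}
For all $\gamma,\alpha\in(0,1)$, there is a $\gamma$-weakly submodular $\alpha$-order test.
\end{lemma}

\begin{lemma}\label{lem:sub}
There is a submodular $0.6318$-order test.
\end{lemma}

Both are proved in the appendix. For Lemma~\ref{lem:weak}, we read a set as a word over $B$ letters. Its value is essentially its length under interval coding~\cite{elias}, which charges each letter the logarithm of the distance to its previous occurrence. Equal labels produce a word that costs $\log B$ per letter, whereas increasing labels produce long runs that cost almost nothing. The code length violates Definition~\ref{def:weak} with $\gamma=1$ by only $O(\log\log B)$ per inserted letter, and a comparatively small linear term absorbs this error. For Lemma~\ref{lem:sub}, we start from the coverage function behind Feige's partition systems, and give its points \emph{signed} weights that detect the orientation of a closed curve in the plane. The negative weights matter only for sets that cover almost everything, and we truncate the function before that happens.

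We reduce from binary constraint satisfaction. A 2-CSP has $\kappa$ variables with domain $[N]$. Each constraint $e$ involves two distinct variables and has a set $R_e$ of allowed assignments to them. The instance is \emph{$r$-list satisfiable} if each variable can be given a list of at most $r$ values so that every $R_e$ contains an assignment taken from the lists. The next result builds on work of Barto and Kozik~\cite{bk}.

\begin{lemma}[Guruswami, Ren and Sandeep~\cite{grs}]\label{lem:baby}
Assume $\mathrm{FPT}\ne\mathrm{W[1]}$. For every constant $r$ and computable $g$, no algorithm distinguishes satisfiable 2-CSPs from those that are not $r$-list satisfiable in time $g(\kappa)\cdot N^{O(1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $h$ be the $\gamma$-weakly submodular $\alpha$-order test from Lemma~\ref{lem:weak}, or from Lemma~\ref{lem:sub} with $\gamma=1$ and $\alpha=0.6318$. Take a 2-CSP from Lemma~\ref{lem:baby} with $r=K-1$. Intersecting the constraints on the same pair of variables preserves both cases, so we may assume that there are at most $\kappa^2$ constraints. We may also assume that no $R_e$ is empty.

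Let $V=\{(e,\sigma):\sigma\in R_e\}$, and let $k$ be the number of constraints. There are two kinds of objectives.
\begin{itemize}
\item For each constraint $e$, let $f_e(X)=1$ if $X$ contains some item $(e,\sigma)$, and $f_e(X)=0$ otherwise.
\item For each variable $x$ and each ordered tuple $\mathbf{e}=(e_1,\ldots,e_K)$ of distinct constraints involving $x$, let
\[
f_{x,\mathbf{e}}(X)=h(\pi(X)),\qquad\text{where}\quad\pi(X)=\{(j,\sigma(x)):j\in[K],\ (e_j,\sigma)\in X\}.
\]
\end{itemize}
The first kind is submodular. For the second kind, each item contributes at most one element to $\pi(X)$. So the elements of $S'=\pi(S)\setminus\pi(L)$ come from distinct items of $S$, and by monotonicity
\[
\sum_{v\in S}f_{x,\mathbf{e}}(v\mid L)\ \ge\ \sum_{u\in S'}h(u\mid\pi(L))\ \ge\ \gamma\, h(S'\mid\pi(L))=\gamma\, f_{x,\mathbf{e}}(S\mid L).
\]

If the 2-CSP is satisfiable, take for each constraint the restriction of a satisfying assignment. These $k$ items give every objective the value $1$, so $\opt=1$.

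Suppose that it is not $(K-1)$-list satisfiable, and let $|X|\le k$ and $F(X)>0$. The objectives $f_e$ force $X$ to contain exactly one item for each constraint. Give each variable the list of values that these items assign to it. Every constraint has an allowed assignment from the lists, so some variable $x$ has at least $K$ values. Choose $K$ constraints that give $x$ distinct values, and order them by increasing value. For this tuple, $f_{x,\mathbf{e}}(X)<\alpha$. Hence $\opt<\alpha$.

An algorithm with ratio $\alpha$ thus distinguishes the two cases. As $k\le\kappa^2$, $m\le k+\kappa k^K$ and $n\le kN^2$, it contradicts Lemma~\ref{lem:baby}.
\end{proof}

A sparser choice of tuples makes $m$ linear in $\kappa$. This yields a nearly linear lower bound on the exponent of $n$, proved in the appendix.

\begin{theorem}\label{thm:eth}
Assume ETH. For each of the tasks (i) and (ii) in Theorem~\ref{thm:hard}, there is a constant $\zeta$ such that no algorithm solves it in time $n^{m/\log^\zeta m}$ for all large $m$, even when $k\le m$.
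\end{theorem}

Exhaustive search solves such instances exactly in time $n^{m+O(1)}$. Up to logarithmic factors in the exponent, achieving $0.6318$ for submodular objectives, or any constant for $\gamma<1$, is therefore as expensive as finding an optimal subset.

\section{Conclusion}

We have studied robust subset selection when the running time may grow arbitrarily with the number of objectives but only polynomially with the number of items. Such time fully replaces the correlation assumption for coverage objectives, yields a constant ratio strictly below $1-1/e$ for submodular objectives, and yields no constant ratio once submodularity is relaxed at all. The first and last ratios are exact. We have not determined the submodular ratio, which lies between $1/2$ and $0.6318$, and we have not optimized the constants in Lemma~\ref{lem:sub}. Finding the best submodular order test is a natural next step. Our algorithms are also far from practical, and it would be useful to bring their dependence on $m$ down to $2^{O(m)}$ for fixed $\epsilon$.

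\appendix
\section*{Appendix}
\subsection*{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Truncate every $f_i$ at $1$, and let $\eta=\epsilon^2/m$. As in~\cite{udwani}, start from $X=\emptyset$ and repeatedly add an item whose gain on some objective is at least $\eta$. This adds at most $m/\eta\le\epsilon k$ items. By submodularity, all later gains are smaller than $\eta$.

Now perform $k-|X|\ge(1-\epsilon)k$ further steps. Let $b_j=1-(1-1/k)^j$, and define after $j$ of these steps
\[
D_i=\max\{b_j-f_i(X),0\},\qquad \Psi=\sum\nolimits_i\big(D_i^2-\eta f_i(X)\big).
\]
Each step adds an item, possibly one already in $X$, that minimizes the next value of $\Psi$.

To bound this value, consider a uniformly random $o\in O$. Put $\Delta_i=f_i(o\mid X)\in[0,\eta]$ and $b=b_{j+1}-b_j=(1-b_j)/k$. The new value of $D_i^2$ is at most
\[
(D_i+b-\Delta_i)^2\ \le\ D_i^2+2D_i(b-\Delta_i)+b^2+\eta\Delta_i .
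\]
If $D_i>0$, then $\E\Delta_i\ge(1-f_i(X))/k\ge b$. So $\Psi$ grows by at most $mb^2\le m/k^2$ in expectation, and the chosen item does at least as well. Initially $\Psi\le0$. At the end, therefore, $\sum_iD_i^2\le m/k+\eta m\le2\epsilon^2$, and
\[
f_i(X)\ \ge\ 1-e^{-(1-\epsilon)}-\sqrt2\,\epsilon\ \ge\ 1-1/e-3\epsilon\qquad\text{for every } i.\qedhere
\]\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
We drop the index $i$. Let $Z=\sum_jz_j$, $M=\int Z\le1$ and $g_j=1-w_j$. Replacing the factors one at a time gives
\[
\prod_j(1-z_j)-\prod_j(1-c_{s_j})=\sum_j(c_{s_j}-z_j)\,w_j .
\]
Since $Z\le1$, we have $1-\prod_j(1-z_j)\ge1-e^{-Z}\ge(1-1/e)Z$. Moreover, $\langle y_j,w_j\rangle$ is at most both $1$ and $\langle c_{o_j},w_j\rangle$. So Eq.~\eqref{eq:rep} gives $\langle c_{s_j},w_j\rangle\ge\langle y_j,w_j\rangle-\delta$. Integrating, we obtain
\begin{align*}
f(X)&\ge(1-1/e)M+\langle y-z,w\rangle-\epsilon/2\\
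&=(1-1/e)M+(1-M)-\langle y-z,g\rangle-\epsilon/2\\
&\ge1-1/e-\langle y-z,g\rangle-\epsilon/2 .
\end{align*}
An update occurs only if $f(X)<1-1/e-\epsilon$, and then $\langle y-z,g\rangle>\epsilon/2$.

Each $g_j$ takes values in $[0,1]$, and is at most $Z$ plus the indicator of the points covered by $X$. Hence $\|g\|^2\le k(f(X)+M)\le2k$. With $\lambda=\epsilon/(4k)$,
\[
\|y-z-\lambda g\|^2<\|y-z\|^2-\lambda\epsilon+2k\lambda^2=\|y-z\|^2-\frac{\epsilon^2}{8k}.
\]
Projecting onto the convex set $\mathcal{K}$, which contains $y$, does not increase the distance to $y$.

Let $z'$ be the projection and $z''\le z'$ its rounding, which also lies in $\mathcal{K}$. Entrywise,
\[
(y-z'')^2-(y-z')^2=(z'-z'')(2y-z'-z'')\le 2y\cdot\frac{\epsilon^2}{32k}.
\]
As $\sum_j\int y_j=1$, rounding adds at most $\epsilon^2/(16k)$ to the squared distance. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
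Let $B$ be a large integer, $K=B^2$ and $H=\sum_{a=1}^B1/a$. Write each $j\in[K]$ as $j=(a-1)B+b$ with $a,b\in[B]$, and call $a$ the \emph{letter} of $(j,t)$. Order $[K]\times[N]$ lexicographically by $(t,b,a)$.

The \emph{word} of a set $A$ lists the letters of its elements in this order, with the string $12\cdots B$ attached at both ends. A \emph{gap} $I$ of a word is a pair of consecutive occurrences of one letter. Its length $|I|$ is the difference of their positions, and it \emph{contains} whatever lies strictly between them. Define
\[
\Pi(A)=B^{-B}\prod_{I\text{ a gap of the word of }A}|I| .
\]
Then $\Pi(\emptyset)=1$. We claim that $\Pi$ is monotone, and that for disjoint $L$ and $S$,
\begin{equation}\label{eq:key}
\frac{\Pi(L\cup S)}{\Pi(L)}\ \le\ (2+4H)^{|S|}\prod_{v\in S}\frac{\Pi(L+v)}{\Pi(L)} .
\end{equation}
In the proof of the claim, the attached letters count as elements of $L$, and $I$ ranges over the gaps of the word of $L$.

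\emph{Inserting one element.} Each $v\notin L$ falls in exactly one gap $I(v)$ of its own letter. Let $\ell(v)$ and $r(v)$ be its distances to the left and right ends of $I(v)$ in the word of $L+v$. Thus $\ell(v)+r(v)=|I(v)|+1$. Put $d(v)=\min\{\ell(v),r(v)\}$. Inserting $v$ lengthens by one every gap that contains it, and then splits $I(v)$. Hence
\begin{equation}\label{eq:single}
\frac{\Pi(L+v)}{\Pi(L)}=\frac{\ell(v)r(v)}{\ell(v)+r(v)}\prod_{I\ni v}\Big(1+\frac1{|I|}\Big)\ \ge\ \frac{d(v)}2\prod_{I\ni v}\Big(1+\frac1{|I|}\Big).
\end{equation}
Keeping only the factor $I=I(v)$ shows that this ratio is at least $\ell(v)r(v)/(\ell(v)+r(v)-1)\ge1$. So $\Pi$ is monotone.

\emph{Inserting $S$.} A gap $I$ that contains $s_I$ elements of $S$ is stretched to length
\[
|I|+s_I\le|I|\,(1+1/|I|)^{s_I}.
\]
It is then cut into pieces by the elements $v\in S$ with $I(v)=I$. Call $v$ \emph{left} if $\ell(v)\le r(v)$, and \emph{right} otherwise. Along $I$, the function $\ell$ is nondecreasing and $r$ is nonincreasing, so the left elements precede the right ones. Assign to each left element the piece on its left, and to each right element the piece on its right. No piece is assigned twice, and exactly one piece of $I$ is unassigned. We bound the length of that piece by the stretched length of $I$. Writing $p(v)$ for the length of the piece assigned to $v$, and using Eq.~\eqref{eq:single}, we get
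\begin{equation}\label{eq:pieces}
\frac{\Pi(L\cup S)}{\Pi(L)}\ \le\ \prod_{v\in S}\Big[p(v)\prod_{I\ni v}\Big(1+\frac1{|I|}\Big)\Big]\ \le\ \prod_{v\in S}\frac{2p(v)}{d(v)}\cdot\prod_{v\in S}\frac{\Pi(L+v)}{\Pi(L)} .
\end{equation}

The piece of $v$ contains at most $d(v)-1$ elements of $L$. So $p(v)\le d(v)+q(v)$, where $q(v)$ is the number of elements of $S$ that it contains. Fix $u\in S$, and consider the left elements $v$ whose pieces contain $u$. They have distinct letters, because pieces of the same letter do not overlap. Therefore the left ends of their gaps $I(v)$ are distinct elements of $L$, all preceding $u$. The distances from these ends to $u$ in the word of $L+u$ are distinct positive integers, and each is at most the corresponding $\ell(v)=d(v)$. There are at most $B$ such $v$, so their values $1/d(v)$ sum to at most $H$. The same holds for right elements.

Summing over $u$ gives $\sum_vq(v)/d(v)\le2H|S|$, and hence $\sum_v2p(v)/d(v)\le(2+4H)|S|$. The inequality of arithmetic and geometric means turns Eq.~\eqref{eq:pieces} into Eq.~\eqref{eq:key}.

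\emph{The test.} Let $\Phi=\lfloor\log_2\Pi\rfloor$. This function is monotone, vanishes on $\emptyset$, and can be computed exactly in polynomial time. Rounding changes each gain by less than $1$. So with $c=2+\log_2(2+4H)$, Eq.~\eqref{eq:key} gives
\[
\Phi(S\mid L)\le\sum\nolimits_{v\in S}\Phi(v\mid L)+c\,|S| .
\]
Let $\lambda=\lceil\gamma c/(1-\gamma)\rceil$ and $h_0(A)=\Phi(A)+\lambda|A|$. Since $\gamma(c+\lambda)\le\lambda$,
\[
\gamma\, h_0(S\mid L)\le\gamma\sum_{v\in S}\Phi(v\mid L)+\gamma(c+\lambda)|S|\le\sum_{v\in S}h_0(v\mid L).
\]
Thus $h_0$ is $\gamma$-weakly submodular.

The word of $[K]\times\{t\}$ consists of $B+2$ copies of $12\cdots B$. It has $B(B+1)$ gaps, all of length $B$, so $\Pi=B^K$. The value of $h_0$ on this set is $\lfloor K\log_2B\rfloor+\lambda K\ge K\log_2B$, whatever $t$ is. Let $h$ be $h_0$ divided by this value.

For $t_1<\cdots<t_K$, the word of $W=\{(j,t_j):j\in[K]\}$ has, between the attached strings, one run of length $B$ for each letter. So each letter has at most two gaps longer than $1$, and their lengths are at most $K+2B\le B^3$. Hence $\Phi(W)\le5B\log_2B$, and
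\[
h(W)\le\frac5B+\frac{\lambda}{\log_2B}.
\]
For fixed $\gamma$ we have $\lambda=O(\log\log B)$, so $h(W)<\alpha$ once $B$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Let $\omega_1,\ldots,\omega_K\in\mathbb{R}^2$ have length at most $1$ and sum to $0$; we choose them at the end. Let $J_1,\ldots,J_N$ be independent and uniform on $[K]$, and define the signed weight
\[
D=1+\frac1{128}\sum_{t<t'}\det(\omega_{J_t},\omega_{J_{t'}}).
\]
A \emph{box} is an event of the form $\mathcal{B}=\{J_t\in U_t\text{ for all }t\}$. If it is nonempty and $z_t$ is the average of $\omega_j$ over $j\in U_t$, then independence and bilinearity give
\begin{equation}\label{eq:box}
\E[D\,\mathbf{1}_{\mathcal{B}}]=\Pr[\mathcal{B}]\Big(1+\frac1{128}\sum_{t<t'}\det(z_t,z_{t'})\Big).
\end{equation}
For $A\subseteq[K]\times[N]$, let $\mathcal{B}(A)$ be the box with $U_t=\{j:(j,t)\notin A\}$, and let $R(A)=\E[D\,\mathbf{1}_{\mathcal{B}(A)}]$. Call $A$ \emph{light} if $\Pr[\mathcal{B}(A)]\ge2^{-14}$. Subsets of light sets are light. With $\xi=2^{-13}$, define
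\[
\rho(A)=\begin{cases}\max\{R(A),\xi\},&A\text{ light},\\ \xi,&\text{otherwise},\end{cases}
\qquad\qquad h(A)=\frac{1-\rho(A)}{1-\xi}.
\]
We have $R(\emptyset)=1$, so $h(\emptyset)=0$. The box of $[K]\times\{t\}$ is empty, so $h([K]\times\{t\})=1$.

\emph{Positivity near light sets.} Let $A$ be light, and put $u_t=|U_t|/K$. Because the $\omega_j$ sum to $0$,
\[
|z_t|\le\min\{1,\ 1/u_t-1\}\le\log_2(1/u_t),
\]
where the last step uses $x-1\le\log_2x$ on $[1,2]$. Hence $\sum_t|z_t|\le14$.

Now let $\mathcal{B}$ be any box that differs from $\mathcal{B}(A)$ in at most two of the sets $U_t$. If it is nonempty, its averages have total length at most $16$. The sum of determinants in Eq.~\eqref{eq:box} is then at most $16^2/2=128$ in absolute value. Thus, whether or not $\mathcal{B}$ is empty,
\begin{equation}\label{eq:positive}
0\le\E[D\,\mathbf{1}_{\mathcal{B}}]\le2\Pr[\mathcal{B}].
\end{equation}

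\emph{Monotonicity and submodularity.} It suffices to show that for distinct $a,b\notin A$,
\begin{equation}\label{eq:super}
\rho(A)-\rho(A+a)\ \ge\ \rho(A+b)-\rho(A+a+b)\ \ge\ 0 .
\end{equation}
If $A$ is not light, all four values equal $\xi$. So let $A$ be light. For $a=(j,t)$, let $E_a$ be the event $J_t=j$. Then
\begin{align*}
R(A+b)-R(A+a+b)&=\E[D\,\mathbf{1}_{\mathcal{B}(A+b)\cap E_a}],\\
R(A)-R(A+a)-R(A+b)+R(A+a+b)&=\E[D\,\mathbf{1}_{\mathcal{B}(A)\cap E_a\cap E_b}].
\end{align*}
Both events are boxes to which Eq.~\eqref{eq:positive} applies. So $R$ satisfies Eq.~\eqref{eq:super}, and by symmetry $R(A+a)\ge R(A+a+b)$.

Consequently, the interval $[R(A+a),R(A)]$ is at least as long as $[R(A+a+b),R(A+b)]$, and starts no lower. The function $\max\{\cdot,\xi\}$ is convex and nondecreasing, so $\max\{R,\xi\}$ also satisfies Eq.~\eqref{eq:super}. Finally, $\rho$ equals $\max\{R,\xi\}$ on all four sets. Indeed, if one of them is not light, Eq.~\eqref{eq:positive} shows that its value under $R$ is less than $2\cdot2^{-14}=\xi$. This proves Eq.~\eqref{eq:super}.

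\emph{Increasing labels.} Let $K$ be even and $\omega_j=(\cos\frac{2\pi j}K,\sin\frac{2\pi j}K)$. Take $W=\{(j,t_j):j\in[K]\}$ with $t_1<\cdots<t_K$. Its box has probability $(1-1/K)^K\ge1/4$, so $W$ is light. We have $z_{t_j}=-\omega_j/(K-1)$, and $z_t=0$ for all other $t$. By Eq.~\eqref{eq:box},
\[
R(W)=\Big(1-\frac1K\Big)^K\Big(1+\frac{1}{128(K-1)^2}\sum_{d=1}^{K-1}(K-d)\sin\frac{2\pi d}K\Big).
\]
This value does not depend on $N$ or on the $t_j$. Since $\int_0^1(1-x)\sin(2\pi x)\,dx=1/(2\pi)$,
\[
\lim_{K\to\infty}h(W)=\frac{1-e^{-1}\big(1+\frac1{256\pi}\big)}{1-2^{-13}}=0.63174\ldots<0.6318 .
\]
Fix a large even $K$. Replace the $\omega_j$ by nearby rational points of the unit disc with $\omega_{j+K/2}=-\omega_j$. They still sum to $0$, and the strict inequality persists by continuity. By Eq.~\eqref{eq:box}, $h$ is then rational and computable in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
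We use the following theorem of Bafna, Karthik and Minzer~\cite{bkm}. Assume ETH, and consider 2-CSPs with $\kappa$ variables, $O(\kappa)$ constraints and domain $[N]$. For every $\eta>0$ there is a constant $\zeta_0$ such that no algorithm running in time $N^{\kappa/\log^{\zeta_0}\kappa}$ distinguishes satisfiable instances from those in which every assignment satisfies at most an $\eta$ fraction of the constraints.

Take the order test from the proof of Theorem~\ref{thm:hard}, and let $p=1/(8K)$ and $\eta=p^2/4$. Let $D_x$ be the number of constraints involving the variable $x$. On these constraints, build a $d$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $\lambda$, where $\lambda^2<p/K$. Such expanders can be constructed in polynomial time, with $d$ depending only on $K$~\cite{hlw}. Apply the reduction of Theorem~\ref{thm:hard}, but keep $f_{x,\mathbf{e}}$ only if the members of $\mathbf{e}$ have a common neighbor in this graph. Then
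\[
k\le m\le k+2kd^K=O(\kappa).
\]
A satisfiable instance still has $\opt=1$.

In the other case, let $X$ be feasible with $F(X)>0$, so that it has one item for each constraint. Call a value \emph{popular} at $x$ if at least $pD_x$ of these items assign it to $x$. Each variable has at most $1/p$ popular values.

Suppose that at every $x$, at most $D_x/4$ items use an unpopular value. Since $\sum_xD_x=2k$, at least $k/2$ items use popular values at both of their variables. Giving each variable a random popular value would then satisfy at least a $p^2/2>\eta$ fraction of the constraints in expectation, which is impossible.

So at some $x$, more than $D_x/4=2KpD_x$ items use unpopular values. Scan these values in increasing order, collecting their constraints into a group, and close the group as soon as it has at least $pD_x$ members. Each group has fewer than $2pD_x$ members, so we obtain $K$ groups. By the expander mixing lemma, the fraction of vertices with no neighbor in a given group is at most $\lambda^2/p<1/K$. Some vertex therefore has a neighbor $e_j$ in the $j$-th group for every $j$. The tuple $\mathbf{e}=(e_1,\ldots,e_K)$ was kept, and its values are increasing, so $f_{x,\mathbf{e}}(X)<\alpha$. Hence $\opt<\alpha$.

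Finally, $n=O(\kappa N^2)$ and $m=O(\kappa)$. With $\zeta=\zeta_0+2$, an algorithm with ratio $\alpha$ and running time $n^{m/\log^\zeta m}$ would distinguish the two cases in time $N^{\kappa/\log^{\zeta_0}\kappa}$ for all large $\kappa$, contradicting ETH.
\end{proof}

\end{document}
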